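# Why Does On-Policy Distillation Work? Value Matching Without Value Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation trains a student by gradient descent on an expert's action labels along the student's own rollouts. It is typically used when the student is too small to represent the expert, which is the case that its standard guarantees leave out. Viano et al. (2026) showed that an interactive learner needs to represent only the expert's value function. However, they use a special-purpose saddle-point algorithm, and their lower bound does not cover language generation.

We prove that ordinary on-policy distillation with the log-loss already has this property. Suppose a linear probe of norm $B$ on the student's features predicts the expert's action values to within $\zeta$. Then $K$ steps of stochastic gradient descent, one rollout each, match the expert's return over horizon $H$ to within $O(HB/\sqrt K+H\zeta)$, however complex the expert's policy is. This rate is minimax optimal, and the guarantee extends to deep networks whose features change slowly. We determine the limiting error exactly, and show that offline data, any other $f$-divergence, or DAgger's dataset aggregation each break the guarantee. Finally, assuming one-way functions, we construct language generation tasks that on-policy distillation solves in polynomial time. On these tasks, every polynomial-time learner with demonstrations, a verifier and $H^{0.99}$ rounds of arbitrary expert queries has negligible accuracy.

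## 1 Introduction

Distillation asks a small student to perform as well as a large expert. Its on-policy form samples a trajectory from the student, asks the expert what it would have done at each step, takes a gradient step on the log-loss of those labels, and repeats (Agarwal et al., 2024). Standard analyses of such *policy-based* methods bound the loss in return by a distance between the two action distributions (Ross et al., 2011; Foster et al., 2024). When the student cannot represent the expert, that distance stays large and the bounds say little. Yet distilled models can approach the expert's accuracy while writing very differently (Zhang et al., 2026).

Viano et al. (2026) offered an explanation in terms of values. They showed that an interactive learner can match the expert's return if it can represent the expert's action-value function $Q^E$, and that an offline learner cannot. Two gaps separate their result from practice.

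First, it concerns a new algorithm, OVI, which solves a saddle-point problem over value functions at every stage. They attribute the gain to this value-based design together with interaction, and regard policy-based methods as requiring a realizable expert policy.

Second, their proof that interaction is necessary uses unknown dynamics. In language generation the dynamics are known, and offline data are statistically sufficient (Joshi et al., 2026). There they compare the running time of OVI with that of one offline algorithm, which leaves open whether another is fast.

We close both gaps.

> *Ordinary on-policy distillation matches the expert's return as soon as the student's features express the expert's action values. It estimates no value function, its rate is optimal, and, assuming one-way functions, no efficient use of demonstrations and reward feedback can replace it in general.*

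**The log-loss suffices (Section 3).** We give a dimension-free guarantee for on-policy stochastic gradient descent (SGD), from any full-support base policy and for any expert (Theorem 3.1). No interactive algorithm improves its statistical term or its misspecification term by more than a constant factor (Theorem 3.2). The guarantee persists while the features are being trained (Theorem 3.3). For arbitrary finite value classes, stagewise log-loss minimization attains the bound of OVI (Proposition 3.5).

**Each ingredient is necessary (Section 4).** On every instance with a full-support expert, we compute the worst limiting error over base policies. It vanishes exactly when the features express the expert's action values (Theorem 4.1). Behavior cloning, by contrast, can have return near zero whatever features it is given (Theorem 4.2). Every other $f$-divergence is biased (Proposition 4.3), and aggregating old rollouts can take exponentially many rounds (Proposition 4.4).

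**On-policy feedback is computationally indispensable (Section 5).** For language generation, we separate on-policy distillation from all polynomial-time learners that use demonstrations, a verifier and few rounds of expert queries (Theorem 5.2). These include supervised fine-tuning followed by any reinforcement learning algorithm. For efficient experts, such a separation exists if and only if one-way functions do (Proposition 5.3).

## 2 Problem Setting: Distillation Without Policy Realizability

### 2.1 Imitation Learning

**Episodic MDPs.** We consider a finite Markov decision process (MDP) with horizon $H$ and $A\ge2$ actions. The stage is part of the state, and every state is reachable. Rewards are nonnegative and sum to at most $1$ along each trajectory.

For a policy $\pi$, let $J^\pi$ be its expected return and $d^\pi(x)$ its probability of visiting $x$, so that $\sum_xd^\pi(x)=H$. For a scalar- or vector-valued function $u$, write $u(x,\pi)=\sum_a\pi(a\mid x)u(x,a)$. The expert $\pi_E$ is an arbitrary policy, with return $J^E$ and value functions $Q^E,V^E$. The performance difference lemma (Kakade and Langford, 2002) states that

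$$J^E-J^\pi=\sum_xd^\pi(x)\big[Q^E(x,\pi_E)-Q^E(x,\pi)\big].\tag{1}$$

In one episode, an *interactive learner* rolls out a policy and receives a label $a^E_h\sim\pi_E(\cdot\mid x_h)$ at each visited state. It does not see rewards.

**Token-level MDPs.** In language generation, a prompt $z\sim\nu$ is followed by a response $y$ of $H$ tokens. The state consists of the prompt and the tokens so far. A reward $r(z,y)$ is paid at the last token. When the reward is binary, we call the return *accuracy*.

### 2.2 Students and Their Features

A student has a base policy $\mu$, features $\varphi(x,a)\in\mathbb R^d$ and weights $\theta$:

$$\pi_\theta(a\mid x)\propto\mu(a\mid x)\exp\langle\theta,\varphi(x,a)\rangle .$$

Throughout, $\|\varphi(x,a)\|\le1$ in the Euclidean norm and $\mu(a\mid x)\ge e^{-L}$. In a language model, $\varphi(x,a)$ is the normalized last hidden state placed in the block of token $a$, and $\theta$ is the change in the output matrix.

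**Definition 2.1 (Value-realizing features).** The features $\varphi$ are *$(B,\zeta)$-realizing* if there is a vector $w$ with $\|w\|\le B$ such that, for all $x,a,a'$,

$$\big|Q^E(x,a)-Q^E(x,a')-\langle w,\varphi(x,a)-\varphi(x,a')\rangle\big|\le\zeta .$$

We call $w$ a *probe*. It appears only in the analysis.

**Comparison with related settings.** With $\zeta=0$, this is the $Q^E$-realizability of Viano et al. (2026) for a linear class, weakened so that only differences between actions matter. It does not require the expert to be close to any student policy. Appendix A discusses other related work.

## 3 The Log-Loss Suffices for $Q^E$-Realizable Imitation

### 3.1 On-Policy Distillation Is Minimax Optimal

Algorithm 1 is on-policy distillation with the log-loss, or equivalently the forward KL divergence. Until Section 3.2, the pair $(\mu_k,\varphi_k)=(\mu,\varphi)$ is fixed.

> **Algorithm 1: On-policy distillation (OPD)**
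>
> **Input:** step size $\eta>0$, weight decay $\lambda\in[0,1]$, iterations $K$. Set $\theta_1=0$.
>
> For $k=1,\dots,K$:
> 1. Roll out $\pi_k\propto\mu_k\exp\langle\theta_k,\varphi_k\rangle$ and obtain labels $a^E_h$ at its states $x_1,\dots,x_H$.
> 2. Compute the log-likelihood gradient $g_k=\sum_h\big[\varphi_k(x_h,a^E_h)-\varphi_k(x_h,\pi_k)\big]$.
> 3. Set $\theta_{k+1}=(1-\lambda)\theta_k+\eta g_k$.
>
> **Output:** $\pi_{\rm out}$, drawn uniformly from $\pi_1,\dots,\pi_K$.

**Why it works.** The expected gradient at a policy $\pi$ is

$$G_\varphi(\pi)=\sum_xd^\pi(x)\big[\varphi(x,\pi_E)-\varphi(x,\pi)\big].$$

This is the right side of (1) with $\varphi$ in place of $Q^E$. Let $e_w=Q^E-\langle w,\varphi\rangle$ be the residual of a probe. Then

$$J^E-J^\pi=\langle w,G_\varphi(\pi)\rangle+\mathcal E_\varphi(\pi,w),\qquad \mathcal E_\varphi(\pi,w):=\sum_xd^\pi(x)\big[e_w(x,\pi_E)-e_w(x,\pi)\big].\tag{2}$$

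The probe in Definition 2.1 has $|\mathcal E_\varphi(\pi,w)|\le H\zeta$. Up to this error, *the return gap is a directional derivative of the training loss*.

The state distribution moves with the student, so the algorithm descends no fixed objective. By (2), however, we need only the *average* gradient to be small, a property called gradient equilibrium (Angelopoulos et al., 2025). Without weight decay the gradients sum to $\theta_{K+1}/\eta$, and the log-loss prevents the weights from growing faster than $\sqrt K$.

**Theorem 3.1 (Guarantee for OPD).** *Let $\varphi$ be $(B,\zeta)$-realizing. Then OPD with $\lambda=0$ and any $\eta\ge L/H$ satisfies*

$$\big|J^E-\mathbb E J^{\pi_{\rm out}}\big|\le\frac{\sqrt6\,HB}{\sqrt K}+H\zeta .$$

The algorithm needs no knowledge of $B$, $\zeta$ or the reward. The bound does not involve the dimension, the number of actions, or the log-loss that the student achieves. The same proof covers minibatches and full-distribution labels. If the features and base policy ignore the stage, every iterate is stationary.

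**Theorem 3.2 (Matching lower bound).** *For all $H,K\ge1$ and $B,\zeta\ge0$, there is a family of token-level MDPs with two tokens and common $(B,\zeta)$-realizing features such that every interactive learner using $K$ episodes has, on some member,*

$$J^E-\mathbb EJ^{\pi_{\rm out}}\ge\frac14\min\Big\{1,\ \frac{HB}{\sqrt K}+H\zeta\Big\}.$$

Thus, on this class, no value-based algorithm improves on OPD by more than a factor of ten in the worst case.

### 3.2 Features That Change During Training

Now let $(\mu_k,\varphi_k)$ depend arbitrarily on the history before iteration $k$, subject to the bounds in Section 2.2. This covers any network whose output layer is trained by SGD while its other layers are trained by any optimizer. Put

$$D=\sqrt{4H^2+2HL/\eta}.$$

**Theorem 3.3 (Guarantee with learned features).** *Fix $\eta>0$, $\delta\in(0,1)$ and a window $I$ of $\tau$ consecutive iterations. Suppose that $\lambda=1/\tau$, or that $\lambda=0$ and $I=\{1,\dots,\tau\}$. With probability at least $1-\delta$, simultaneously for all reward functions and all $w$,*

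$$\Big|\frac1\tau\sum_{k\in I}\big[J^E-J^{\pi_k}-\mathcal E_{\varphi_k}(\pi_k,w)\big]\Big|\le\|w\|\,\frac{3D+6H\sqrt{\log(2/\delta)}}{\sqrt\tau}.$$

Weight decay makes the student forget its past, so the bound holds for a window anywhere in training.

**Corollary 3.4 (Neural networks).** *Let $\lambda=1/\tau$ and $\eta=L/H$, and fix a window $I$ of length $\tau$. Outside an event of probability $\delta$,*

$$\Big|J^E-\frac1\tau\sum_{k\in I}J^{\pi_k}\Big|\le18HB\sqrt{\frac{\log(2/\delta)}\tau}+H\zeta$$

*in each of the following cases.*

1. *(Slowly trained features.) Each feature vector moves by at most $\tau^{-3/2}$ per iteration, and $\varphi_s$ is $(B,\zeta)$-realizing for some $s\in I$.*
2. *(SGD on all parameters.) The student is the softmax of logits $F_\theta$, where $\theta$ is the displacement of all parameters from initialization, and steps 2–3 use the gradient in all parameters. The initial action probabilities are at least $e^{1-L}$, and the initial Jacobian $\nabla F_0$ is $(B,\zeta)$-realizing. On the ball $\|\theta\|\le L\sqrt{6\tau}$, each $\nabla F_\theta(x,a)$ has norm at most $1$ and is $(6L^2\tau)^{-1}$-Lipschitz.*

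In the first case the features may travel arbitrarily far from initialization and need not converge. The student matches the expert's return during any window in which its representation supports a good probe.

### 3.3 General Value Classes

Value estimation is also unnecessary for nonconvex classes. Let $\mathcal Q$ be a finite class of $[0,1]$-valued functions containing $Q^E$. Fix $\varepsilon\in(0,1)$ and put $\beta=\varepsilon/(2H)$. A *model of size $m\ge0$* is a rule $\operatorname{softmax}(\beta\sum_{j\le m}Q^j(x,\cdot))$ with all $Q^j\in\mathcal Q$.

We use the forward training of Ross and Bagnell (2010). At stage $h$, roll in with the rules already learned and label $n$ states. Then choose a model that minimizes its average log-loss plus $\beta^2$ times its size.

**Proposition 3.5.** *With probability at least $1-\delta$, this procedure achieves $J^E-J^{\pi_{\rm out}}\le\varepsilon$ using*

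$$Hn=O\big(H^5\varepsilon^{-4}\log A\,\log(|\mathcal Q|+1)+H^3\varepsilon^{-2}\log(2H/\delta)\big)$$

*expert queries.*

This is the finite-class bound for OVI, obtained here by penalized maximum likelihood.

## 4 Each Ingredient Is Necessary

Theorem 3.1 uses value-realizing features, on-policy states, the log-loss and fresh rollouts. We examine these in turn. All results in this section use exact population quantities, so none of the failures comes from sampling noise.

**Value realizability.** Fix the MDP, the expert and the features. Run OPD with $\lambda=0$, any $\eta>0$ and $g_k=G_\varphi(\pi_k)$. Its worst limiting error over full-support base policies is

$$\mathsf{Gap}(\varphi)=\sup_\mu\ \limsup_{K\to\infty}\frac1K\sum_{k\le K}\big(J^E-J^{\pi_k}\big).$$

**Theorem 4.1 (Exact limiting error).** *If the expert has full support, then*

$$\mathsf{Gap}(\varphi)=\max_{\pi:\,G_\varphi(\pi)=0}\big(J^E-J^\pi\big)=\min_w\max_\pi\mathcal E_\varphi(\pi,w).$$

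*This quantity is zero if and only if $\varphi$ is $(B,0)$-realizing for some $B$.*

Viano et al. (2026) ask which form of value misspecification is relevant to imitation. For OPD, the answer is the signed, on-policy average of the probe's residual, and it enters with constant one.

**On-policy states.** Let $\mathrm{BC}(\mu)$ be the student $\pi_\theta$ that minimizes the log-loss on the expert's own state distribution. This is behavior cloning, or supervised fine-tuning, with infinite data. For OPD, the single feature $\varphi=Q^E$ suffices from every base policy. For behavior cloning, no feature map of moderate dimension does.

**Theorem 4.2 (No features protect behavior cloning).** *Take any token-level MDP with binary rewards, any full-support expert, and any $\varphi$ of dimension $d$. Let $\nu_{\max}$ be the largest probability of a prompt. Fix $1\le t<H$, and let $P^E(v\mid z)$ be the probability that the expert's response opens with the $t$ tokens $v$. Then*

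$$\inf_\mu J^{\mathrm{BC}(\mu)}\le d\,\nu_{\max}+\mathbb E_{z\sim\nu}\sum_v\Big(P^E(v\mid z)-\big(1-V^E(z,v)\big)\Big)_+ .$$

For example, suppose that no opening has probability above $10^{-6}$ and that the expert errs with probability at least $10^{-6}$ after each opening. Then the sum vanishes. If the prompts are diverse, behavior cloning from some base policy has accuracy near zero, even when the expert is almost always right and $Q^E$ is one of the features. Only the base policy is chosen adversarially here, and OPD succeeds from that same base policy.

**The log-loss.** Distillation is also run with other divergences $D_f(\pi_E\|\pi)=\sum_a\pi(a\mid x)f\big(\pi_E(a\mid x)/\pi(a\mid x)\big)$, notably the reverse KL.

**Proposition 4.3.** *Let $f$ be twice continuously differentiable on $(0,\infty)$ with $f''>0$, and suppose $f$ is not $c\,t\log t$ plus an affine function. There is an instance with $H=1$ and $(1,0)$-realizing features on which the minimizer of $\mathbb E\,D_f(\pi_E\|\pi_\theta)$ has strictly lower return than the expert. For the reverse KL, the gap can be arbitrarily close to $1$.*

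**Fresh rollouts.** DAgger (Ross et al., 2011) chooses $\pi_{k+1}$ to minimize the loss on the pooled state distributions of $\pi_1,\dots,\pi_k$. Keeping the old data can be exponentially costly.

**Proposition 4.4.** *For each $H\ge2$, there is a token-level MDP with a uniform base policy and $(\sqrt H,0)$-realizing features on which log-loss DAgger has*

$$J^E-J^{\pi_k}\ge\tfrac18-k\,2^{-H-1}\qquad\text{for all }k\ge2 .$$

*This holds whether $\pi_1$ is the expert or the base policy.*

On the same instance, OPD has error $O(\sqrt{H^3/K})$. Table 1 collects these results together with that of the next section.

| Method | Outcome with exactly realizing features |
|---|---|
| OPD with the log-loss | Minimax optimal (Theorems 3.1 and 3.2) |
| Behavior cloning | Accuracy can be near zero (Theorem 4.2) |
| Any other $f$-divergence | Can be biased even for $H=1$ (Proposition 4.3) |
| DAgger with pooled data | Can need $2^{\Omega(H)}$ rounds (Proposition 4.4) |
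| Any efficient learner with few expert rounds | Accuracy can be negligible (Theorem 5.2) |

*Table 1: Imitation when the features realize the expert's values. The last row assumes one-way functions.*

## 5 Language Generation: On-Policy Feedback Is Computationally Indispensable

In a token-level MDP, the last-stage value function is the reward. If $Q^E$ lies in a finite class $\mathcal Q$, then $O(\log|\mathcal Q|/\varepsilon^2)$ demonstrations therefore suffice (Joshi et al., 2026). A separation from all offline algorithms must be computational. We prove one against learners that have much more than offline data.

**Definition 5.1 ($R$-round learner).** An *$R$-round learner* is a randomized polynomial-time algorithm that is given the feature map. It may adaptively request the expert's response to any prompt, and query the verifier $r(z,y)$ on any pair. At most $R$ times, it may also submit a batch of arbitrary states and receive the expert's full continuation of each. It is then given a fresh prompt, may keep querying the verifier, and outputs a response.

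The case $R=0$ includes supervised fine-tuning, reinforcement learning from the verifier, and search at test time. Labeling a batch of student rollouts uses one round.

**Theorem 5.2 (Computational separation).** *Assume one-way functions exist, and let $\kappa$ be the security parameter. There is a polynomial $\ell=\ell(\kappa)$ such that, for every polynomial $m=m(\kappa)$, there is an efficiently samplable family of token-level MDPs with binary tokens, binary rewards and $H=m(\ell+1)$ that has the following properties.*

1. *The expert is deterministic, runs in polynomial time and has accuracy $1$. The features are one-hot, computable in polynomial time and $(\sqrt{m+1},0)$-realizing. Moreover, $Q^E$ lies in a known class of size $2^m$.*
2. *OPD from the uniform base policy, with $\eta=1$ and $\lambda=0$, runs in time $\mathrm{poly}(\kappa,K)$ and has expected accuracy at least $1-H\sqrt{6(m+1)/K}$.*
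3. *Every $R$-round learner making at most $n$ queries in total has expected accuracy at most*
$$(n+1)(2n+1)^R\,2^{-m}+\mathrm{negl}(\kappa).$$

*In particular, for every constant $\alpha\in(0,1)$, one can choose $m$ so that all learners with $R\le H^{1-\alpha}$ have negligible accuracy.*

In the construction, a response can succeed in two ways. It can produce a digital signature, which the expert can do and the student cannot. Or it can spell out a long password. Left alone, the expert always signs. It reveals the next password bit only when rescuing a response that has failed to sign but has the password right so far. The student therefore obtains useful feedback only at the limit of its current ability.

The hard instances of Viano et al. (2026) can be solved with one query off the expert's path. Here the queries must be repeatedly adapted to what the student has learned. Stagewise methods such as OVI use $H$ rounds, so the round bound nearly matches them.

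The cryptographic assumption cannot be removed. The following converse adapts an argument of Impagliazzo and Levin (1990) and Naor and Rothblum (2006).

**Proposition 5.3.** *Suppose one-way functions do not exist. Consider any efficiently samplable family of token-level MDPs with uniform prompts and polynomial-time experts. For every polynomial $q$, some polynomial-time learner that uses only demonstrations has expected gap at most $1/q(\kappa)$ for infinitely many $\kappa$.*

## 6 Conclusion

The representational benefit of interaction identified by Viano et al. (2026) belongs already to the simplest on-policy algorithm. Its gradient measures the return gap, and its updates drive the average gradient to zero. This gives a testable prediction: under the forward KL, the accuracy lost in on-policy distillation should be controlled by the error of a linear probe for the expert's action values on the student's hidden states. We have not tested it experimentally.

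Our guarantees concern averages over iterates, and hence also the best checkpoint, but not the last iterate. They use SGD on the output layer and do not cover Adam there. They show that good features suffice, but not that training finds them. Understanding when it does is the main question left open.

## Appendix A: Additional Related Work

**Value-based imitation.** The closest work is Viano et al. (2026), who build on the moment-matching framework of Swamy et al. (2021). In that language, equation (2) says that the log-loss gradient is an on-policy moment mismatch. For a ball in $\mathbb R^d$, the bound for OVI scales with $d$ and ours with $B^2$, so the two are not comparable in general. Moulin et al. (2025) learn offline by assuming that the value functions of all the learner's policies are realizable.

**Policy-based imitation.** Algorithm 1 is not new. Gradient and aggregation versions of on-policy imitation have been analyzed through regret or stability (Ross et al., 2011; Cheng and Boots, 2018; Lee et al., 2018). Those analyses control the imitation loss, which need not be small here. Rohatgi et al. (2025) and Liu et al. (2026) treat misspecified students with a divergence as the objective. The latter also show that refitting on past rollouts can fail for that objective.

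Zhang et al. (2026) obtain return guarantees for one-step problems, under an alignment condition between the expert's probabilities and the reward. Sriraman et al. (2026) separate online from offline learning statistically when the expert is noisy.

**Techniques.** The telescoping argument in Lemma C.1 is the mechanism behind gradient equilibrium (Angelopoulos et al., 2025), and its norm recursion goes back to Blackwell (1956). Definition 2.1 resembles compatible function approximation (Sutton et al., 1999), with the expert's value in place of the learner's. Proposition 3.5 uses the idea of Błasiok et al. (2024) that a loss minimizer cannot be improved by appending a small model. Proposition 4.3 is a version of the fact that KL is the only $f$-divergence that is also a Bregman divergence (see Jiao et al., 2014). The rounding in Theorem 4.2 is the Shapley–Folkman argument. Theorem 5.2 combines a combination lock with the value-neutral detour in the lower bound of Viano et al. (2026). Signatures were used in learning lower bounds by Angluin and Kharitonov (1995).

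## Appendix B: Technical Tools

**Fact B.1 (Pinelis, 1994, Theorem 3.5).** If $X_1,\dots,X_\tau$ are martingale differences in a Hilbert space with $\|X_k\|\le c$, then $\mathbb P(\|\sum_kX_k\|\ge s)\le2\exp(-s^2/(2\tau c^2))$.

**Fact B.2 (Rompel, 1990; Goldreich, 2004, Section 6.4).** If one-way functions exist, there is a signature scheme for $2\kappa$-bit messages with deterministic, stateless signing and signatures of a fixed polynomial length $\ell(\kappa)$. Honest signatures always verify. No polynomial-time algorithm with the verification key and a signing oracle produces a valid signature on an unsigned message, except with negligible probability.

**Fact B.3 (Impagliazzo and Luby, 1989).** Suppose one-way functions do not exist. Let $\Psi_\kappa$ be uniformly polynomial-time computable, let $U$ be a uniform input, and let $q$ be a polynomial. There is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $\kappa$, the pairs $(\Psi_\kappa(U),U)$ and $(\Psi_\kappa(U),\mathrm{Inv}(\Psi_\kappa(U)))$ are within $1/q(\kappa)$ in total variation.

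## Appendix C: Proofs from Section 3

**Lemma C.1 (The average gradient is small).** *The following hold for every realization of Algorithm 1. They also hold if each $g_k$ is replaced by $G_{\varphi_k}(\pi_k)$ in the algorithm.*

1. *If $\lambda=0$, then $\|\sum_{k\le\tau}g_k\|\le D\sqrt\tau$ for all $\tau$.*
2. *If $\lambda=1/\tau$, then $\|\theta_k\|\le\eta D\sqrt\tau$ for all $k$, and $\|\sum_{k\in I}g_k\|\le3D\sqrt\tau$ for every window $I$ of length $\tau$.*

*Proof.* Up to a term that depends only on $x$, the score $\langle\theta_k,\varphi_k(x,a)\rangle$ equals $\log(\pi_k(a\mid x)/\mu_k(a\mid x))$. Hence, for all $x,a$,

$$\langle\theta_k,\varphi_k(x,a)-\varphi_k(x,\pi_k)\rangle=\log\frac{\pi_k(a\mid x)}{\mu_k(a\mid x)}-\mathrm{KL}\big(\pi_k(\cdot\mid x)\,\|\,\mu_k(\cdot\mid x)\big)\le L.$$

So $\langle\theta_k,g_k\rangle\le HL$. Also $\|g_k\|\le2H$. Both bounds are preserved by taking conditional expectations. Expanding the square in the update gives

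$$\|\theta_{k+1}\|^2\le(1-\lambda)\|\theta_k\|^2+2\eta HL+4\eta^2H^2=(1-\lambda)\|\theta_k\|^2+\eta^2D^2.\tag{3}$$

If $\lambda=0$, then $\|\theta_{\tau+1}\|^2\le\tau\eta^2D^2$ and $\theta_{\tau+1}=\eta\sum_{k\le\tau}g_k$. This proves part 1.

If $\lambda=1/\tau$, induction on (3) gives $\|\theta_k\|^2\le\tau\eta^2D^2$. For $I=\{s,\dots,s+\tau-1\}$,

$$\eta\sum_{k\in I}g_k=\theta_{s+\tau}-\theta_s+\frac1\tau\sum_{k\in I}\theta_k,$$

and the right side has norm at most $3\eta D\sqrt\tau$. ∎

### C.1 Proof of Theorem 3.1

Given the history, $g_k$ has mean $G_\varphi(\pi_k)$. Let $w$ be the probe of Definition 2.1. By (2),

$$J^E-\mathbb EJ^{\pi_{\rm out}}=\frac1K\,\mathbb E\Big\langle w,\sum_kg_k\Big\rangle+\frac1K\,\mathbb E\sum_k\mathcal E_\varphi(\pi_k,w).$$

The first term is at most $BD/\sqrt K$ in absolute value by Lemma C.1, and the second at most $H\zeta$. Finally, $\eta\ge L/H$ gives $D\le\sqrt6H$. ∎

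### C.2 Proof of Theorem 3.2

Let the prompt $i$ be uniform on $\{1,\dots,N\}$ with $N=2K$, and let the tokens be $\pm1$. Draw $s\in\{\pm1\}^N$ uniformly, and put $\gamma=\min\{1/H,\,2B/\sqrt N+\zeta\}$. On prompt $i$ the expert always outputs $s_i$. The reward is $\gamma$ times the number of tokens equal to $s_i$.

At each state $x$ with prompt $i$ we have $Q^E(x,s_i)-Q^E(x,-s_i)=\gamma$. Take $\varphi(x,a)=a\,\mathbf e_i$, where $\mathbf e_i$ is a standard basis vector, and $w_i=s_i\min\{\gamma/2,B/\sqrt N\}$. Then $\|w\|\le B$, and the probe's error is $(\gamma-2B/\sqrt N)_+\le\zeta$.

After $K$ episodes, at least half of the prompts are unseen. Given the transcript, their signs are still uniform, so each has expected gap $H\gamma/2$. The gap averaged over $s$ is thus at least $H\gamma/4$, and some $s$ attains this. Since $2B/\sqrt N\ge B/\sqrt K$, the claim follows. ∎

### C.3 Proof of Theorem 3.3

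The vectors $g_k-G_{\varphi_k}(\pi_k)$ are martingale differences of norm at most $4H$. By Fact B.1 and Lemma C.1, with probability at least $1-\delta$,

$$\Big\|\sum_{k\in I}G_{\varphi_k}(\pi_k)\Big\|\le3D\sqrt\tau+4H\sqrt{2\tau\log(2/\delta)}.$$

This event involves neither the reward nor $w$. Sum (2) over $k\in I$ and apply the Cauchy–Schwarz inequality. ∎

### C.4 Proof of Corollary 3.4

Here $D=\sqrt6H$. Suppose that all $\varphi_k$ with $k\in I$ are uniformly within $\tau^{-1/2}$ of one $(B,\zeta)$-realizing feature map. Its probe then satisfies $|\mathcal E_{\varphi_k}(\pi_k,w)|\le H(\zeta+2B/\sqrt\tau)$. Theorem 3.3 gives the claim, because $3\sqrt6+2\le12\sqrt{\log2}$. In case 1, $\varphi_s$ is such a map.

In case 2, set $\varphi_k=\nabla F_{\theta_k}$ and $\mu_k\propto\exp(F_{\theta_k}-\langle\theta_k,\varphi_k\rangle)$. With these choices, Algorithm 1 is exactly SGD on all parameters.

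We show by induction that $\|\theta_k\|^2\le6L^2\tau$ and $\mu_k\ge e^{-L}$. Let $\rho=(6L^2\tau)^{-1}$. If the norm bound holds at step $k$, Taylor's theorem gives

$$|F_{\theta_k}-\langle\theta_k,\varphi_k\rangle-F_0|\le\rho\|\theta_k\|^2/2\le1/2 .$$

Hence $\mu_k\ge\pi_1/e\ge e^{-L}$. Inequality (3), with $\eta^2D^2=6L^2$, then gives the norm bound at step $k+1$.

Finally, $\|\varphi_k-\nabla F_0\|\le\rho L\sqrt{6\tau}\le\tau^{-1/2}$ since $L\ge1$. So $\nabla F_0$ is the required map. ∎

### C.5 Proof of Proposition 3.5

Fix a stage and condition on the earlier ones, so that the samples $(x_i,a_i)$ are i.i.d. For a model $p$, let

$$\widehat\Delta(p)=\frac1n\sum_i\big[Q^E(x_i,a_i)-Q^E(x_i,p)\big],$$

and let $\Delta(p)$ be the corresponding population mean.

The model of size zero has objective $\log A$. So the minimizer $\hat p$ has size at most $M=\beta^{-2}\log A$. By Hoeffding's lemma,

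$$\log\sum_a\hat p(a\mid x)e^{\beta Q^E(x,a)}\le\beta Q^E(x,\hat p)+\beta^2/8 .$$

Appending $Q^E$ to $\hat p$ therefore changes the objective by at most $-\beta\widehat\Delta(\hat p)+9\beta^2/8$. This change is nonnegative, so $\widehat\Delta(\hat p)\le9\beta/8$.

There are at most $(|\mathcal Q|+1)^M$ models of size at most $M$. Take

$$n=\big\lceil3\beta^{-2}\big(M\log(|\mathcal Q|+1)+\log(H/\delta)\big)\big\rceil .$$

By Hoeffding's inequality and a union bound, all these models satisfy $\Delta\le\widehat\Delta+7\beta/8$ with probability at least $1-\delta/H$. Then $\Delta(\hat p)\le2\beta=\varepsilon/H$. By (1), the return gap is the sum of these quantities over the $H$ stages. ∎

## Appendix D: Proofs from Section 4

### D.1 Proof of Theorem 4.1

The occupancy measures $q(x,a)=d^\pi(x)\pi(a\mid x)$ form a polytope. Both

$$J^E-J^\pi=\sum_{x,a}q(x,a)\big[V^E(x)-Q^E(x,a)\big]\quad\text{and}\quad G_\varphi(\pi)=\sum_{x,a}q(x,a)\big[\varphi(x,\pi_E)-\varphi(x,a)\big]$$

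are linear in $q$. So the constrained maximum in the theorem is a bounded linear program, and the expert is feasible for it. Strong duality, with multiplier $w$, gives the second equality. Call the common value $\Gamma$.

*Upper bound.* For each full-support $\mu$, Lemma C.1 shows that $K^{-1}\sum_kG_\varphi(\pi_k)\to0$. Averaging (2) with an optimal $w$ gives $\mathsf{Gap}(\varphi)\le\Gamma$.

*Lower bound.* Let $q^\star$ solve the program, and let $q^E$ be the expert's occupancy measure, which is positive everywhere. For $\xi\in(0,1)$, the point $(1-\xi)q^\star+\xi q^E$ is the occupancy measure of a full-support policy $\mu$. This policy has $G_\varphi(\mu)=0$ and gap $(1-\xi)\Gamma$. Started from $\mu$, the algorithm never moves. Let $\xi\to0$.

*The case $\Gamma=0$.* An exact probe makes $\mathcal E_\varphi$ vanish, so $\Gamma=0$. Conversely, suppose that some $w$ has $\mathcal E_\varphi(\pi,w)\le0$ for all $\pi$. Let $\pi$ play $a$ at $x$ and agree with the expert elsewhere. This gives

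$$d^{\pi_E}(x)\big[e_w(x,\pi_E)-e_w(x,a)\big]\le0.$$

So every value of $e_w(x,\cdot)$ is at least its mean under $\pi_E$. By full support, $e_w(x,\cdot)$ is constant. Thus $w$ is an exact probe. ∎

### D.2 Proof of Theorem 4.2

Write

$$G^{\rm off}(\pi)=\sum_xd^{\pi_E}(x)\big[\varphi(x,\pi_E)-\varphi(x,\pi)\big]=\sum_zG_z(\pi),$$

where $G_z$ collects the states with prompt $z$. Each $G_z$ is affine in the action probabilities. The cloning loss is convex in $\theta$, with gradient $-G^{\rm off}(\mu)$ at zero. It is strictly convex in every direction that changes the policy. So if $G^{\rm off}(\mu)=0$, then $\mathrm{BC}(\mu)=\mu$. We construct such a $\mu$ with low accuracy.

**Step 1: a random policy whose mean is the expert.** Fix $z$. A *table* $T$ is a deterministic policy on the states with prompt $z$. Suppose first that its entries are drawn independently from the expert.

The entries at prefixes shorter than $t$ determine the opening $v(T)$, which equals $v$ with probability $P^E(v\mid z)$. Let $T_v$ consist of the entries at $v$ and its extensions. Following $T_v$ from $v$ earns reward zero with probability $1-V^E(z,v)$; we then say that $T_v$ fails.

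Now change the coupling. Draw the entries at the short prefixes as before. Then, for each $v$, draw $T_v$ given the indicator of $\{v(T)=v\}$, in such a way that its marginal law is unchanged and

$$\mathbb P\big(v(T)=v,\ T_v\text{ fails}\big)=\min\{P^E(v\mid z),\,1-V^E(z,v)\}.$$

This can be done for all $v$ at once, because the sets of entries $T_v$ are disjoint. Every entry still has the expert's law, so $\mathbb E\,G_z(T)=0$. The reward $r_z(T)$ earned by the table has mean $\sum_v\big(P^E(v\mid z)-1+V^E(z,v)\big)_+$.

**Step 2: rounding.** Minimize $\sum_{z,T}\nu(z)\alpha_{z,T}r_z(T)$ over $\alpha\ge0$, subject to

$$\sum_T\alpha_{z,T}=1\ \text{ for each }z,\qquad\sum_{z,T}\alpha_{z,T}G_z(T)=0 .$$

By Step 1, this program is feasible, and its value $S$ is at most the expectation in the theorem. In a basic optimal solution, the number of nonzero entries is at most the number of prompts plus $d$. So all but at most $d$ prompts use a single table.

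Define $\pi$ on prompt $z$ by averaging the action probabilities of the tables with weights $\alpha_{z,T}$. Then $G^{\rm off}(\pi)=0$ and $J^\pi\le S+d\,\nu_{\max}$.

Finally, $\mu=(1-\xi)\pi+\xi\pi_E$ has full support, satisfies $G^{\rm off}(\mu)=0$, and has $J^\mu\le J^\pi+H\xi$. Let $\xi\to0$. ∎

### D.3 Proof of Proposition 4.3

Use actions $\{0,1\}$, a uniform base policy and $\varphi(x,a)=a$. This feature exactly realizes both rewards $r=a$ and $r=1-a$. A student plays $1$ with a state-independent probability $p\in(0,1)$.

At a state where the expert plays $1$ with probability $q$, the loss is strictly convex in $p$. Its derivative in $p$ is

$$u_p(q)=\psi(q/p)-\psi\big((1-q)/(1-p)\big),\qquad\psi(t)=f(t)-tf'(t).$$

Since $\psi'(t)=-tf''(t)<0$, the function $u_p$ is strictly decreasing, and it vanishes at $q=p$.

Suppose that some $u_p$ is not affine. Then there are $q_1<p<q_2$ at which $u_p(q)/(q-p)$ takes different values. Take two states with these expert probabilities, weighted so that $\mathbb E\,u_p(q)=0$. Then $p$ minimizes the loss, but $\mathbb Eq\ne p$. For one of the two rewards, the student is strictly worse than the expert.

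Otherwise every $u_p$ is affine, so $u_p'(q)=u_p'(p)$ for all $p,q$. Put $\chi=\psi'-\psi'(1)$. Given $s>1>t>0$, choose $p=(1-t)/(s-t)$ and $q=ps$. The identity becomes

$$(s-1)\chi(s)+(1-t)\chi(t)=0.$$

Letting $s\downarrow1$ gives $\chi(t)=0$, and then $\chi(s)=0$. So $tf''(t)$ is constant, which is the excluded case.

For the reverse KL, the minimizer's logit is the mean of the expert's logits. Let the expert's logit be $M$ with probability $1-\xi$ and $-2M/\xi$ with probability $\xi$, and take $r=a$. As $M\to\infty$, the expert's return tends to $1-\xi$ and the student's to $0$. ∎

### D.4 Proof of Proposition 4.4

Let $n=H-1$. There is one prompt, the tokens are $y_0,\dots,y_n\in\{0,1\}$, and the reward is $y_n/2+(1-y_0)/4$. The expert acts as follows.

- It outputs $y_0=0$.
- It draws $y_1$ uniformly if $y_0=0$, and outputs $y_1=1$ if $y_0=1$.
- After that, it copies the previous token.

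Both choices of $y_0$ have value $1/2$, so $J^E=1/2$. At every later position, $Q^E(x,1)-Q^E(x,0)=1/2$. Let the feature be $0$ at position $0$ and $a\,\mathbf e_h$ at position $h\ge1$. Then $w=(1/2,\dots,1/2)$ is an exact probe. A student draws its tokens independently, with $y_0$ uniform.

Define $b_0(k)=\mathbb P^{\pi_k}(y_0=1)$, and $b_h(k)=2\mathbb P^{\pi_k}(y_h=1)-1$ for $h\ge1$. Under $\pi_j$, the expert's label at position $h\ge1$ has mean $(1+b_{h-1}(j))/2$. Minimizing the pooled log-loss matches the mean label at each position, so

$$b_h(k+1)=\frac1k\sum_{j\le k}b_{h-1}(j).$$

For either choice of $\pi_1$, we have $b_h(1)=0$ for all $h\ge1$.

We claim that $b_h(k)\le k2^{-h}$. This is clear for $h=0$ and for $k=1$. Inductively,

$$b_h(k+1)\le\frac1k\cdot\frac{k(k+1)}2\cdot2^{-(h-1)}=(k+1)2^{-h}.$$

For $k\ge2$, it follows that $J^{\pi_k}=3/8+b_n(k)/4\le3/8+k2^{-H-1}$. ∎

## Appendix E: Proofs from Section 5

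### E.1 Proof of Theorem 5.2

**The task.** Draw keys for the scheme of Fact B.2 and an independent uniform password $p\in\{0,1\}^m$. Only the verification key is public. Prompts $z$ are uniform in $\{0,1\}^\kappa$.

A response consists of $m$ blocks. Block $j$ has a signature field of $\ell$ tokens, followed by one password token. The field is *valid* if it is complete and verifies as a signature on the message $(z,j)$.

For a state or full response $x$, let $\mathrm{pw}(x)$ be the string of password tokens that precede the first valid field. If no field is valid, it is the string of all password tokens so far. This string is computable from the verification key. Writing $\preceq$ for "is a prefix of", set

$$r(z,y)=\mathbf 1\{\mathrm{pw}(z,y)\preceq p\}.$$

**The expert.** Call a state *live* if it has no valid field and $\mathrm{pw}(x)\preceq p$. At a live state in block $j$, the expert outputs $p_j$ if the next token is the password token. Otherwise it outputs the bit of its signature on $(z,j)$ at the current position of the field. At all other states it outputs $0$.

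**Parts 1 and 2.** Let $xa$ denote $x$ extended by the token $a$. If $\mathrm{pw}(xa)\not\preceq p$, every completion fails. Otherwise the expert keeps $\mathrm{pw}$ a prefix of $p$ until the end. Hence

$$Q^E(x,a)=\mathbf 1\{\mathrm{pw}(xa)\preceq p\},$$

which is one of $2^m$ known functions, and $J^E=1$.

Index coordinates by binary strings of length at most $m$, and set $\varphi(x,a)=\mathbf e_{\mathrm{pw}(xa)}$. Then $Q^E=\langle w,\varphi\rangle$ for $w=\sum_{v\preceq p}\mathbf e_v$, which has norm $\sqrt{m+1}$. This proves part 1.

Each step of OPD changes at most $2H$ coordinates, so the weights can be stored sparsely. Part 2 then follows from Theorem 3.1.

**Part 3: what the expert reveals.** We track a prefix $\hat p\preceq p$, initially empty. After each batch, replace $\hat p$ by the longest among itself and the strings $p_{1:|\mathrm{pw}(x)|+1}$, for live states $x$ in the batch. This has three consequences.

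(a) Given the batch and the old $\hat p$, the new $\hat p$ takes at most $2n+1$ values. It is either unchanged or equal to some $\mathrm{pw}(x)$ followed by one bit.

(b) The answers to the batch are determined by the keys and the new $\hat p$. Indeed, a queried state with no valid field is live exactly when $\mathrm{pw}(x)$ is a proper prefix of the new $\hat p$. A state that is not live is continued by zeros. From a live state in block $j=|\mathrm{pw}(x)|+1\le|\hat p|$, the expert first finishes the current field. If that field is invalid, it outputs $p_j$ and then, if $j<m$, a valid signature on $(z,j+1)$. All remaining tokens are zero.

(c) At any time, the answers given so far use signatures only on messages $(z,j)$ such that $j\le|\hat p|+1$ and $z$ was submitted to the expert. This also covers demonstrations, each of which is a signature on $(z,1)$ followed by zeros.

**Part 3: the verifier.** Define an *ideal game* in which verifier queries are answered by $\mathbf 1\{\mathrm{pw}(z,y)\preceq\hat p\}$. Consider two events in this game.

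- *Hit:* some verifier query, or the final output, has $\mathrm{pw}(z,y)=p$.
- *Forge:* some verifier query, or the final output, contains a valid signature on a message that has not yet been signed.

The real and ideal games agree until a verifier query has $\mathrm{pw}(z,y)\preceq p$ and $|\mathrm{pw}(z,y)|>|\hat p|$. If such a query has no valid field, then $\mathrm{pw}(z,y)=p$, and Hit occurs. Otherwise its first valid field lies in block $|\mathrm{pw}(z,y)|+1\ge|\hat p|+2$, and Forge occurs by (c).

Now suppose that the games agree and the final output is accepted. If it has no valid field, Hit occurs. If it has one, Forge occurs, unless the test prompt was submitted to the expert during training. Therefore

$$\mathbb P(\text{success})\le\mathbb P(\text{Hit})+\mathbb P(\text{Forge})+n2^{-\kappa}.$$

A forger can draw $p$ itself and simulate the ideal game with a signing oracle. So $\mathbb P(\text{Forge})$ is negligible by Fact B.2.

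To bound $\mathbb P(\text{Hit})$, fix the keys, the test prompt and the learner's coins. By (b), the entire ideal transcript is determined by the successive values of $\hat p$. By (a), at most $(2n+1)^R$ transcripts arise as $p$ varies. Each contains at most $n+1$ guesses for $p$. Since $p$ is uniform,

$$\mathbb P(\text{Hit})\le(n+1)(2n+1)^R\,2^{-m}.$$

This proves part 3.

For the last claim, take $m=\kappa^c$, with $c$ large enough that $H^{1-\alpha}\le m^{1-\alpha/2}$ for all large $\kappa$. For every polynomial $n$ we then have $(R+1)\log(2n+1)=o(m)$, so the bound is negligible. ∎

### E.2 Proof of Proposition 5.3

Let $\omega\in\{0,1\}^s$ be the coins that generate an instance, and let $\mathrm{pub}$ be the information about it that the learner is given. Let $P_\omega$ be the law of one demonstration, and let $S_i$ denote the first $i$ demonstrations. Let $\bar P_i$ be the posterior mean of $P_\omega$ given $(\mathrm{pub},S_i)$. By the chain rule for mutual information,

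$$\sum_{i=0}^{N-1}\mathbb E\,\mathrm{KL}(P_\omega\|\bar P_i)=I(\omega;S_N\mid\mathrm{pub})\le s.$$

Let $N$ be the least power of two with $N\ge2sq^2$, and draw $i$ uniformly from $\{0,\dots,N-1\}$. By Pinsker's and Jensen's inequalities, the expected total variation distance between $P_\omega$ and $\bar P_i$ is at most $1/(2q)$. So a learner that draws $\omega'$ from the posterior and runs the expert of instance $\omega'$ has expected gap at most $1/(2q)$.

Let $\Psi_\kappa$ map $\omega$, $i$ and the coins of the demonstrations to $(\mathrm{pub},i,S_i)$. The $\omega$-component of a uniform preimage is a posterior sample. By Fact B.3, for infinitely many $\kappa$ such a sample can be produced in polynomial time with expected total variation error at most $1/(2q)$. Adding the two errors proves the claim. ∎
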